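\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{{\em Proof.} }
\newcommand{\bo}{\hfill$\Box$\medskip}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{ON THE MICHEL CONDITION AND THE FREQUENCIES OF THE VALUE FUNCTION AT LARGE HORIZONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal value of an autonomous undiscounted control problem as the horizon $T$ grows. The control set is compact, controls are relaxed, and the state lies in a compact viable set. We assume local controllability along one arc of each ergodic regime of least average cost $-H^\infty$. Coercivity, strict convexity, dissipativity, global controllability and continuity of the value are not assumed.

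We prove that, at every initial state, the value plus $H^\infty T$ either tends to $+\infty$ or is asymptotically almost periodic, and we determine the group generated by its frequencies. This gives a necessary and sufficient condition for convergence under all terminal costs. For an invariant state set, the condition says that no local effective Hamiltonian is affine and nonconstant near the origin. Along a normal regime with inactive state constraint, a nonzero frequency requires solutions of the Pontryagin Maximum Principle with Hamiltonians on both sides of $H^\infty$. So the Michel condition, even as a one-sided inequality, forces convergence if it holds for all these solutions. For a smooth, normal, nondegenerate optimal cycle the one-sided condition is also necessary.
\end{abstract}

\section*{Introduction}

The Michel condition \cite{Michel} is the transversality condition that comes from varying time. In an autonomous problem without discount it prescribes the constant value of the Hamiltonian in the Pontryagin Maximum Principle: $H=\lambda H^\infty$, where $-H^\infty$ is the least average cost. Khlopin \cite{Kh} obtained the condition by identifying the Hamiltonian with a limiting gradient of the payoff. His undiscounted result \cite[Corollary~3]{Kh} assumes that the optimal values for horizon $T$ and initial state $b$ satisfy
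\begin{equation}\label{conv}
V(T,b)+H^\infty T\to V^\infty(b)\qquad (T\to\infty)
\end{equation}
locally uniformly, with a Lipschitz limit. This hypothesis is what makes the infinite horizon problem a limit of finite ones. We ask when it holds, what replaces it when it fails, and whether the Michel condition in turn implies it.

Property \eqref{conv} is also the large time convergence of solutions of the Hamilton--Jacobi equation. Fathi \cite{Fathi} proved it for Tonelli Lagrangians, using the fact that minimizing measures have critical energy \cite{Carneiro}; see \cite{CZ} for recent rates. For coercive Hamiltonians, sufficient conditions were found in \cite{NR,BS,DaSi,II,BIM}. They require equilibria or some form of strict convexity, which in \cite{II} is one-sided. Barles and Souganidis \cite{BS} showed that convexity alone is not enough. For convex Hamiltonians independent of the state, Panov \cite{Panov} found the relevant condition, which is nonlinearity in resonant directions. For bracket generating systems, the stationary equation was studied in \cite{AL,CM}. A full description is classical for finitely many states and discrete time: by the max-plus cyclicity theorem \cite{BCOQ}, the normalized values of an irreducible problem are eventually periodic, with a period determined by the lengths of the optimal cycles.

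We obtain a full description for control systems with compact control and state sets that are locally controllable along one arc of each optimal regime. The regimes may be equilibria, cycles, or quasi-periodic or chaotic motions. Theorem~\ref{t1} shows that the left-hand side of \eqref{conv} is asymptotically almost periodic unless it tends to $+\infty$, and it identifies the group of frequencies. For an invariant state set, Theorem~\ref{t2} computes this group from optimal average costs alone. Theorem~\ref{t3} shows that a normal regime can contribute a frequency only if the Michel condition fails along it in both directions. Theorem~\ref{t4} proves the converse for smooth nondegenerate cycles. For general regimes the converse is false (Example~\ref{e2}).

Minimizing measures, static classes and effective Hamiltonians are adapted from Mather \cite{Mather} and Ma\~n\'e \cite{Mane}, and the link between eigenfrequencies and rotation numbers goes back to Schwartzman \cite{Schw}. If the normalized values are bounded and equicontinuous, almost periodicity itself follows from the theory of nonexpansive semigroups \cite{DS}. Under our assumptions they need be neither. We use instead the argument of Bogolyubov and F{\o}lner on difference sets \cite{Folner}, which tells us by how much an optimal process can be prolonged at almost no cost.

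Section~\ref{s1} states the problem and defines the frequency groups. Section~\ref{s2} collects the relations of the maximum principle. The theorems, their corollaries and two examples are in Section~\ref{s3}. The lemmas and the proofs occupy Sections~\ref{s4} and~\ref{s5}.

\section{Problem statement and definitions}\label{s1}

Let $\X$ be the quotient of $\R^m$ by a discrete group of translations, that is, a Euclidean space, a cylinder or a torus. We write $B(z,\delta)$ for open balls. Let $V_g(T,b)$ be the optimal value of the problem
\begin{subequations}
\begin{gather}
\text{Minimize }\ \int_0^T f_0(x,u)\,dt+g(x(T))\\
\text{subject to }\ \dot x=f(x,u),\quad u\in U,\quad x\in K,\label{sys}\\
x(0)=b.
\end{gather}
\end{subequations}
The standing assumptions are these:
\begin{itemize}
\item $U$ is a compact metric space, $K\subset\X$ is nonempty and compact, and $g$ is continuous;
\item $f$, $f_0$ and their derivatives in $x$ are continuous on $\X\times U$;
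\item $K$ is viable: from each $b\in K$ starts a solution of \eqref{sys} defined on $[0,\infty)$.
\end{itemize}
Controls are relaxed \cite{Warga}: $u(t)$ is a probability measure on $U$, and functions of $u$ are averaged against it. We call $K$ {\em invariant} if no solution of $\dot x=f(x,u)$ can leave it. In that case the state constraint is void, and ordinary controls give the same $V_g$.

A {\em process} is a solution $w=(x,u)$ of \eqref{sys} on $[0,\infty)$. An {\em arc} is a solution on a compact interval, possibly of duration zero. Give the set $\Omega$ of processes the topology of locally uniform convergence of $x$ and weak$^*$ convergence of $u$. Then $\Omega$ is compact and metrizable, the shifts $\sigma^tw=w(t+\cdot)$ form a continuous semiflow, and $\int_0^tf_0$ is continuous in $(w,t)$. Set
\begin{equation}\label{Hinf}
H^\infty=-\min_\nu\int_\Omega\int_0^1f_0(x(t),u(t))\,dt\,d\nu(w),
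\end{equation}
where $\nu$ runs over the shift invariant probability measures on $\Omega$.

\begin{definition}
An optimal regime, or simply a regime, is an ergodic measure $\mu$ that attains the minimum in \eqref{Hinf}.
\end{definition}

From now on the {\em cost} of an arc means the integral of $f_0+H^\infty$ along it. Put
\[
J(w,t)=\int_0^t\big(f_0(x(s),u(s))+H^\infty\big)\,ds,\qquad v_g(T,b)=V_g(T,b)+H^\infty T .
\]

\begin{definition}\label{dcon}
A process $w$ is controllable if some $\tau\ge0$ has the following property. For every $\eps>0$ there is $\delta(\eps)\in(0,\eps]$ such that each point of $K\cap B(x(0),\delta(\eps))$ is joined to each point of $K\cap B(x(\tau),\delta(\eps))$ by an arc with duration in $[\tau-\eps,\tau+\eps]$ and cost at most $J(w,\tau)+\eps$. We call these arcs $\eps$-links.
\end{definition}

Our main hypothesis is
\begin{itemize}
\item[(C)] the support of every regime contains a controllable process.
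\end{itemize}
It holds with $\tau=0$ if nearby points of $K$ can be joined in short time, as for coercive Hamiltonians or symmetric bracket generating systems on a compact manifold $K$. For systems with drift it follows from normality (Section~\ref{s2}). Some such hypothesis is needed: with no control and $f_0=0$ we have $V_g(T,b)=g(x(T))$, which can be chaotic.

For each regime $\mu$ fix a controllable process $(x_\mu,u_\mu)$ in its support, with its $\tau_\mu$ and $\delta_\mu(\cdot)$. Put $z_\mu=x_\mu(0)$ and $z'_\mu=x_\mu(\tau_\mu)$, and let $j_\mu$ be the cost of this process on $[0,\tau_\mu]$. We drop the index when $\mu$ is fixed.

\begin{definition}
An $\eps$-return of $\mu$ is an arc from $B(z',\eps)$ to $B(z,\eps)$ of cost less than $\eps-j$. Its length is its duration plus $\tau$. Let $R_\mu(\eps)$ be the set of lengths of $\eps$-returns. The frequency group of $\mu$ is
\[
\Lambda_\mu=\Big\{\omega\in\R\ \Big|\ \lim_{\eps\downarrow0}\ \sup_{t\in R_\mu(\eps)}|e^{i\omega t}-1|=0\Big\}.
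\]
The class $A_\mu\subset K$ is the compact set of limits of sequences $y_n$, where $y_n$ lies on an $\eps_n$-return and $\eps_n\to0$.
\end{definition}

A return and the fixed arc from $z$ to $z'$ form an almost closed loop of almost zero cost. So $\Lambda_\mu$ consists of the frequencies with which all such loops are in phase. This group does not depend on the choices made (Remark~\ref{rind}), and $A_\mu$ contains every trajectory in the support of $\mu$ (Lemma~\ref{lE}). Let $\Lambda$ be the subgroup of $\R$ generated by all the $\Lambda_\mu$.

An {\em angle} for $\mu$ is a continuous map $\theta:Q\to\R/2\pi\Z$ on a compact neighbourhood $Q$ of $A_\mu$ in $K$. For a process that stays in $Q$, let $\Delta\theta(w)$ be the increment over $[0,1]$ of a continuous lift of $\theta(x(t))$. The {\em effective Hamiltonian} of the angle is the convex function
\[
\bar H_\theta(s)=\max_\nu\int_\Omega\Big(s\,\Delta\theta(w)-\int_0^1f_0(x,u)\,dt\Big)d\nu(w),\qquad s\in\R,
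\]
where $\nu$ runs over the invariant probability measures on processes that stay in $Q$. For smooth $\theta$, the number $-\bar H_\theta(s)$ is the least average of $f_0-s\nabla\theta\, f$ in $Q$. Note that $\bar H_\theta(0)=H^\infty$.

We also need the Bohr compactification $\G$ of $\R$ \cite{Rudin}. It is a compact abelian group that contains $\R$ as a dense subgroup, and its characters are the extensions of $e^{i\omega t}$, $\omega\in\R$. The almost periodic functions are the restrictions of continuous functions on $\G$. The {\em frequencies} of such a function are the $\omega$ with nonzero Fourier coefficient. Each nonempty open subset of $\G$ meets $[0,\infty)$ in a set with bounded gaps and positive lower density. Taking annihilators is a bijection between the closed subgroups of $\G$ and the subgroups of $\R$.

\section{The maximum principle along a regime}\label{s2}

Let $H(x,u,\psi,\lambda)=\psi f(x,u)-\lambda f_0(x,u)$. A {\em multiplier} of a process or an arc is a pair $(\lambda,\psi)\ne0$, with $\lambda\ge0$ and $\psi$ absolutely continuous, such that almost everywhere
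\begin{subequations}
\begin{align}
-\dot\psi(t)&=\frac{\partial H}{\partial x}\big(x(t),u(t),\psi(t),\lambda\big),\label{adj}\\
H\big(x(t),u(t),\psi(t),\lambda\big)&=\max_{u'\in U}H\big(x(t),u',\psi(t),\lambda\big).\label{max}
\end{align}
\end{subequations}
The state constraint is {\em inactive} along a process or an arc if $K$ is invariant or the trajectory stays in the interior of $K$. We use three classical facts \cite{PBGM,Warga}.
\begin{itemize}
\item[(P1)] The right-hand side of \eqref{max} is constant. We call it the Hamiltonian $H$ of the multiplier.
\item[(P2)] Let $w_n\to w$, let $(\lambda_n,\psi_n)$ be multipliers of $w_n$ on $[0,S]$, and let $(\lambda_n,\psi_n(0))$ have a nonzero limit. Then they converge uniformly to a multiplier of $w$ on $[0,S]$, and the Hamiltonians converge.
\item[(P3)] Suppose that an arc of duration $S>0$ with inactive constraint minimizes $\int(f_0+h)\,dt$ among the arcs with the same ends and duration near $S$. Then it has a multiplier with $H=\lambda h$.
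\end{itemize}

\begin{definition}
A process $w$ is normal if the state constraint is inactive along it and it has no multiplier on $[0,\infty)$ with both $\lambda=0$ and $H=0$. Denote by $\HH(w)$ the set of Hamiltonians of its multipliers on $[0,\infty)$ with $\lambda=1$.
\end{definition}

This is normality for free final time, so multipliers with $\lambda=0$ and $H\ne0$ are allowed. Normal processes are controllable (Lemma~\ref{lnorm}). The set $\HH(w)$ is an interval, because the multipliers with $\lambda=1$ form a convex set on which $H$ is affine. All of them obey the Michel condition when $\HH(w)=\{H^\infty\}$. We say that $w$ satisfies the {\em one-sided Michel condition} if
\begin{equation}\label{mich}
\HH(w)\subset[H^\infty,\infty)\quad\text{or}\quad\HH(w)\subset(-\infty,H^\infty].
\end{equation}

\begin{definition}\label{dcyc}
Let $U\subset\R^k$, and let $f,f_0$ be of class $C^\infty$ on $\X\times\R^k$. Let $w^*=(x^*,u^*)$ be a $p$-periodic $C^\infty$ process with an ordinary control, such that $x^*$ embeds $\R/p\Z$ in $\X$. Put $\Pi=\{(x^*(t),u^*(t))\}$. We call $w^*$ a nondegenerate optimal cycle if, for some $q>0$ and all invariant probability measures $\nu$,
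\begin{equation}\label{nondeg}
\int_\Omega J(w,1)\,d\nu\ \ge\ q\int_\Omega\int_0^1\dist^2\big((x,u),\Pi\big)\,dt\,d\nu .
\end{equation}
\end{definition}

Such a cycle carries the only regime. Inequality \eqref{nondeg} follows, for instance, from strict dissipativity with a quadratic margin and a bounded storage function.

\section{The main results}\label{s3}

\begin{theorem}\label{t1}
Assume (C). There is a nonempty set $D\subset K$, independent of $g$, with the following properties.
\begin{itemize}
\item[(i)] If $b\notin D$, then $v_g(T,b)\to+\infty$. If $b\in D$, there is an almost periodic function $W_g(\cdot,b)$ such that
\begin{equation}\label{asym}
V_g(T,b)=-H^\infty T+W_g(T,b)+o(1)\qquad(T\to\infty).
\end{equation}
\item[(ii)] The remainder in \eqref{asym} is uniform on each set of states on which $\sup_Tv_g(T,\cdot)$ is bounded. If $K$ is invariant, then $D$ is open in $K$ and every compact subset of $D$ is such a set.
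\item[(iii)] The frequencies of all the functions $W_g(\cdot,b)$, with $g$ continuous and $b\in D$, generate exactly the group $\Lambda$. Smooth $g$ suffice to generate it.
\end{itemize}
In particular, $V_g(T,\cdot)+H^\infty T$ converges on $D$ for every $g$ if and only if $\Lambda_\mu=\{0\}$ for every regime $\mu$.
\end{theorem}

\begin{remark}\label{rD}
The set $D$ contains each state whose reachable set has some $z_\mu$ in its closure. So let $b$ be any state with a bounded reachable set in a problem without state constraints, and take the closure of this set as $K$. If (C) holds for this $K$, then \eqref{asym} holds at $b$.
\end{remark}

\begin{theorem}\label{t2}
Assume (C), and let $K$ be invariant. A number $\omega$ belongs to $\Lambda_\mu$ if and only if some angle $\theta$ for $\mu$ satisfies
\begin{equation}\label{lock}
\bar H_\theta(s)=H^\infty+\omega s\qquad\text{for all $s$ near $0$}.
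\end{equation}
If, moreover, the support of every regime contains a normal process, then no $\Lambda_\mu$ contains more than $m$ rationally independent numbers.
\end{theorem}

Equality \eqref{lock} says that the rotation speed is locked: neither a small premium nor a small charge per revolution makes it profitable to change the speed $\omega$.

\begin{theorem}\label{t3}
Assume (C), and let $w^*$ be a normal process in the support of a regime $\mu$. Then $H^\infty\in\HH(w^*)$. If $\Lambda_\mu\ne\{0\}$, then $H^\infty$ is an interior point of $\HH(w^*)$.
\end{theorem}

\begin{theorem}\label{t4}
Let $w^*$ be a normal nondegenerate optimal cycle of period $p$. Then $V_g(T,\cdot)+H^\infty T$ converges on $D$ for every $g$ if and only if $w^*$ satisfies the one-sided Michel condition. Otherwise $\Lambda=(2\pi/p)\Z$, so that every $W_g$ is $p$-periodic in $T$.
\end{theorem}

We note some consequences. In the first one, different regimes may satisfy different conditions.

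\begin{corollary}\label{c1}
Assume (C). Then $V_g(T,\cdot)+H^\infty T$ converges on $D$ for every $g$ if each regime $\mu$ satisfies one of the following:
\begin{itemize}
\item[(a)] its support contains a normal process with the one-sided Michel condition;
\item[(b)] $(\Omega,\sigma,\mu)$ has no eigenfunction of nonzero frequency, as when $\mu$ is an equilibrium or is weakly mixing;
\item[(c)] $K$ is invariant and every continuous map of $A_\mu$ to the circle is homotopic to a constant.
\end{itemize}
\end{corollary}
\pf In each case $\Lambda_\mu=\{0\}$. For (a) this is Theorem~\ref{t3}, and for (b) it follows from \eqref{eig} below. For (c), every angle has $\int\Delta\theta\,d\mu=0$. Hence $\bar H_\theta\ge H^\infty$, and \eqref{lock} forces $\omega=0$. \bo

The next corollary derives hypothesis \eqref{conv} of \cite{Kh} from the maximum principle alone.

\begin{corollary}
Let $K$ be invariant, and let the support of every regime contain a normal process with the one-sided Michel condition. For Lipschitz $g$, the functions $V_g(T,\cdot)+H^\infty T$ converge locally uniformly on $D$ to a locally Lipschitz function.
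\end{corollary}
\pf Lemma~\ref{lnorm} gives (C). Now apply Corollary~\ref{c1}, Theorem~\ref{t1}(ii) and Lemma~\ref{lequi}. \bo

Receding horizon control with horizon $T$ and step $d\le T$ follows an optimal process for $V_g(T,\cdot)$ during time $d$ and then solves the problem anew. In discrete time it can fail for arbitrarily long horizons when the optimal regime is periodic \cite{MG,SHMA}.

\begin{corollary}
Assume (C), let $\Lambda=\{0\}$, and let $v_g$ be bounded on $[0,\infty)\times K$. Fix $d>0$. As $T\to\infty$, the upper long-run average of $f_0$ under receding horizon control tends to $-H^\infty$, uniformly in the initial state.
\end{corollary}
\pf Let $b_n$ be the state at time $nd$. The cost of step $n$ is $v_g(T,b_n)-v_g(T-d,b_{n+1})$. Summing, we see that the average cost lies between $0$ and $d^{-1}\sup_K|v_g(T,\cdot)-v_g(T-d,\cdot)|$. This tends to zero by Theorem~\ref{t1}. \bo

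\begin{example}\rm
On $K=(\R/2\pi\Z)\times[-1,1]$ let
\[
\dot x_1=1+ax_2+x_2^2,\qquad\dot x_2=u\in[-1,1],\qquad f_0=x_2^2+u^2 .
\]
The motion $x_2=u=0$ is a nondegenerate optimal cycle, and $H^\infty=0$. Its multipliers are given by $\psi_2=0$ and a constant $\psi_1$ with $a\psi_1=0$, and they have $H=\psi_1$. So the cycle is normal. By Theorem~\ref{t4}, the values converge for all terminal costs if and only if $a\ne0$.
\end{example}

\begin{example}\label{e2}\rm
Let $K=\R^m/2\pi\Z^m$, $m\ge2$. Fix $a,e\in\R^m$, where $a$ has rationally independent coordinates. One may move with velocity $a+ue$, $|u|\le1$, paying $f_0=u^2/2$, or with unit speed in either direction along a coordinate axis, paying $f_0=1$. All processes are normal, $H^\infty=0$, and the only regime is the flow with velocity $a$, whose class is $K$. Every angle is homotopic to some $k\cdot x$ with $k\in\Z^m$, and then $\bar H_\theta(s)=s\,k\cdot a+s^2(k\cdot e)^2/2$ for small $s$. Theorem~\ref{t2} gives
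\[
\Lambda=\{k\cdot a\mid k\in\Z^m,\ k\cdot e=0\},
\]
in agreement with \cite{Panov}. For $e=0$ the bound $m$ is attained. If $e$ has rationally independent coordinates, the values converge. If in addition $e$ is not parallel to $a$, then \eqref{mich} fails, since every small constant $\psi\perp e$ gives a multiplier with $H=\psi a$.
\end{example}

\section{Auxiliary lemmas}\label{s4}

Replacing $f_0$ by $f_0+H^\infty$ subtracts $\lambda H^\infty$ from $H$ and $H^\infty$ from $\bar H_\theta$. So we assume from now on that $H^\infty=0$, and write $V$ for $V_g=v_g$. Hypothesis (C) is in force except in Lemmas~\ref{lvis} and~\ref{lnorm}.

Since $f$ and $f_0$ are bounded and every arc extends to a process, there is a modulus of continuity $\varpi$, linear for Lipschitz $g$, with
\begin{equation}\label{mod}
|V(T,b)-V(T',b)|\le\varpi(|T-T'|).
\end{equation}
If an arc of duration $t$ and cost $c$ leads from $y$ to $y'$, then
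\begin{equation}\label{dp}
V(T+t,y)\le c+V(T,y').
\end{equation}
A closed arc has nonnegative cost, because its periodic extension carries an invariant measure. Define the {\em gates} of a regime $\mu$ by
\[
N_\mu(\delta)=\{w\in\Omega\mid x(0)\in B(z,\delta),\ x(\tau)\in B(z',\delta),\ |J(w,\tau)-j|<\delta\}.
\]
They are open and have positive $\mu$-measure. A process $w$ {\em visits} a set $N\subset\Omega$ at time $s$ if $\sigma^sw\in N$.

\begin{lemma}\label{lvis}
Assign to each regime $\mu$ an open set of positive $\mu$-measure. One can select finitely many of these sets, $N_1,\dots,N_k$, with the following property. For every $C$ there is $L$ such that, if $t\ge L$ and $J(w,t)\le C$, then $w$ visits some $N_i$ during $[0,t]$.
\end{lemma}
\pf The minimizers in \eqref{Hinf} that vanish on all the assigned sets form a closed face of the set of invariant measures. An extreme point of this face would be a regime, so the face is empty. For open $N$ the condition $\nu(N)>0$ is open in $\nu$. By compactness, some finite union $N=N_1\cup\dots\cup N_k$ has positive measure for every minimizer.

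Suppose that $t_n\to\infty$, $J(w_n,t_n)\le C$, and $w_n$ avoids $N$ during $[0,t_n]$. Average the unit masses at $\sigma^sw_n$ over $s\in[0,t_n]$. A limit point of these averages is invariant, has mean cost at most $0$, and vanishes on $N$. This is a contradiction. \bo

\begin{lemma}\label{llow}
There is $C_0$ such that every arc costs at least $-C_0$. Consequently, $L$ in Lemma~\ref{lvis} can be chosen so that the visit occurs during $[0,L]$.
\end{lemma}
\pf Apply Lemma~\ref{lvis} to the gates $N_\mu(\delta_\mu(1))$, with $C=0$. An arc without visits has positive cost or duration less than $L$. Next, let $w$ visit the same gate at times $s\le s'$. If $s'\ge s+\tau$, a $1$-link from $x(s')$ to $x(s+\tau)$ closes the arc on $[s+\tau,s']$, so the cost on $[s,s']$ is at least $-2$. Otherwise $s'-s<\tau$. Thus arcs of both kinds cost at least $-C_1$, for one constant $C_1$.

Now take any interval $[0,t]$. Let $s$ be the infimum of the visiting times in it. It is the infimum for one particular gate $N_i$; let $s'$ be the supremum of the visiting times of that gate. By continuity, the costs on $[0,s]$ and on $[s,s']$ are at least $-C_1$. The gate $N_i$ is not visited during $(s',t]$. Repeating this step at most $k$ times gives $J(w,t)\ge-(2k+1)C_1$.

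For the last claim, note that $J(w,t)\le C$ implies $J(w,L)\le C+C_0$ whenever $L\le t$. \bo

\begin{lemma}\label{lE}
For each regime $\mu$ and $\eps>0$ there is a Borel set $E\subset N_\mu(\eps)$ with $\mu(E)>0$ such that:
\begin{itemize}
\item[(a)] $J(w,t)\le C_0$ for all $w\in E$ and $t\ge0$;
\item[(b)] if $w\in E$, $\sigma^tw\in E$ and $t\ge\tau$, then $w|_{[\tau,t]}$ is an $\eps$-return of length $t$.
\end{itemize}
Moreover, $A_\mu$ contains every trajectory in the support of $\mu$.
\end{lemma}
\pf The function $\beta(w)=\inf_{t\ge0}J(w,t)$ is Borel, with values in $[-C_0,0]$. The quantity $J(w,t)+\beta(\sigma^tw)-\beta(w)$ is nonnegative and additive along orbits, hence nondecreasing in $t$. Its $\mu$-integral is zero for integer $t$. So for $\mu$-almost every $w$ it vanishes for all $t$. Among these $w$ choose a set $E\subset N_\mu(\eps/2)$ of positive measure on which $\beta$ varies by less than $\eps/2$. Both (a) and (b) follow from $J(w,t)=\beta(w)-\beta(\sigma^tw)$.

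Almost every $w\in E$ visits $E$ at arbitrarily late times, so all of $x([\tau,\infty))$ lies on $\eps$-returns. By ergodicity, the orbit of $\sigma^\tau w$ is almost surely dense in the support of $\mu$. Since $\eps$ is arbitrary, the last claim follows. \bo

The next lemma turns recurrence into a large supply of returns. Its second step is the Bogolyubov--F{\o}lner argument \cite{Folner}.

\begin{lemma}\label{lbohr}
Let $Z_\mu$ be the intersection of the closures in $\G$ of the sets $R_\mu(\eps)$, $\eps>0$. Then $Z_\mu$ is a closed subgroup with annihilator $\Lambda_\mu$. For each $\eps>0$ there is an open set $O\supset Z_\mu$ such that every sufficiently large real $t\in O$ is a sum of three elements of $R_\mu(\eps)$.
\end{lemma}
\pf {\em Step 1.} The sets $R_\mu(\eps)$ are nested, and nonempty by Lemma~\ref{lE}, so $Z_\mu\ne\emptyset$. Two $\delta(\eps)$-returns joined by an $\eps$-link form a $3\eps$-return. Hence
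\[
R_\mu(\delta(\eps))+R_\mu(\delta(\eps))\subset R_\mu(3\eps)+[-\eps,\eps],
\]
and so $Z_\mu+Z_\mu\subset Z_\mu$. A nonempty closed subsemigroup of a compact group is a subgroup. By compactness, a character equals $1$ on $Z_\mu$ if and only if it tends to $1$ uniformly on $R_\mu(\eps)$ as $\eps\to0$.

{\em Step 2.} Take $E$ from Lemma~\ref{lE} and put $r(t)=\mu(E\cap\sigma^{-|t|}E)$. If $t\ge\tau$ and $r(t)>0$, then $t\in R_\mu(\eps)$. The function $r$ is continuous and positive definite, so it is the Fourier transform of a finite positive symmetric measure. Write $r=r_a+r_c$ according to the atomic and continuous parts of this measure. The function $r_a$ extends continuously to $\G$. The atom at zero equals $\mu(E)^2$ by the mean ergodic theorem, so $r_a(0)>0$. By Wiener's lemma, the mean of $r_c^2$ over $[0,T]$ tends to $0$. Therefore the set
\[
I=[0,\tau]\cup\{t\ge0\mid |r_c(t)|\ge r_a(0)/2\}
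\]
has density zero.

Choose a symmetric open neighbourhood $O_0$ of $0$ in $\G$ such that $r_a>r_a(0)/2$ on $O_0+O_0$. It has positive lower density in $[0,\infty)$. So for every large $t\in O_0$ there is $t_1\in O_0\cap[0,t]$ with $t_1\notin I$ and $t-t_1\notin I$. Then $r$ is positive at $t_1$ and at $t-t_1$, and both numbers belong to $R_\mu(\eps)$.

{\em Step 3.} The sets $t_0+O_0$ with $t_0\in R_\mu(\eps)$ cover $Z_\mu$. Take for $O$ the union of a finite subcover. \bo

The following lemma is a standard open mapping argument, with the time variation of \cite{Michel,Kh} included among the variations.

\begin{lemma}\label{lnorm}
Let $w^*$ be normal. There are $\tau,\delta,M>0$ and an open neighbourhood $N$ of $w^*$ with the following property. Let $w\in N$ and $y,y'\in K$, and suppose that $\eta=\dist(y,x(0))+\dist(y',x(\tau))<\delta$. Then $y$ is joined to $y'$ by an arc whose duration and cost differ from $\tau$ and $J(w,\tau)$ by at most $M\eta$. In particular, $w^*$ is controllable.
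\end{lemma}
\pf Let $A(t)$ be the fundamental matrix of the linearized equation along $w^*$. For a control $u'$ and $a\in\R$ put
\[
\xi(u',a)=\int_0^\tau A(\tau)A(t)^{-1}\big[f(x^*,u')-f(x^*,u^*)+af(x^*,u^*)\big]\,dt .
\]
These vectors form a convex set containing $0$. If $0$ is not interior to it, some row $\psi_\tau\ne0$ is nonpositive on the whole set. Then $\psi(t)=\psi_\tau A(\tau)A(t)^{-1}$ satisfies \eqref{adj} with $\lambda=0$. Varying $u'$ gives \eqref{max} on $[0,\tau]$, and varying $a$ gives $H=0$ by (P1). If this happened for every $\tau$, a normalized limit would contradict normality.

So for some $\tau$ there are vectors $\xi_i=\xi(u_i,a_i)$, $i=0,\dots,m$, whose convex hull has $0$ in its interior. Some combination of them with strictly positive coefficients vanishes. Adding a large multiple of $|\xi|$ times these coefficients to a linear right inverse, we get a continuous map $\alpha:\R^m\to[0,\infty)^{m+1}$ with $\sum\alpha_i(\xi)\xi_i=\xi$ and $|\alpha(\xi)|=O(|\xi|)$.

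For small $\alpha\ge0$ let $\Phi(\alpha,y,u)$ be the value at time $\tau$ of the solution of
\[
\dot x=\Big(1+\sum\alpha_ia_i\Big)f\Big(x,\ u+\sum\alpha_i(u_i-u)\Big),\qquad x(0)=y .
\]
By the variational equation, $\partial\Phi/\partial\alpha_i$ is jointly continuous in $(\alpha,y,u)$ and equals $\xi_i$ at $(0,x^*(0),u^*)$. Hence, for $(y,u)$ near $(x^*(0),u^*)$ and small $\xi$,
\[
|\Phi(\alpha(\xi),y,u)-\Phi(0,y,u)-\xi|\le|\xi|/2 .
\]
The map $\xi\mapsto\xi+y'-\Phi(\alpha(\xi),y,u)$ therefore sends the closed ball of radius $2|y'-\Phi(0,y,u)|=O(\eta)$ into itself. By Brouwer's theorem it has a fixed point. After a linear change of time, the corresponding solution leads from $y$ to $y'$, with duration $\tau+O(\eta)$ and cost $J(w,\tau)+O(\eta)$. It stays in $K$, because either $K$ is invariant or the solution is close to a compact subset of the interior of $K$. \bo

\begin{lemma}\label{lequi}
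Let $K$ be invariant. For all $C$ and $\eps'>0$ there is $\delta'>0$ such that $V(T,b)\le C$ and $\dist(b,b')<\delta'$ imply $V(T,b')\le V(T,b)+\eps'$. If $g$ is Lipschitz and every regime has a normal process in its support, then $\eps'$ can be replaced by $M\dist(b,b')$, with $M$ and $\delta'$ independent of $T,b,b'$.
\end{lemma}
\pf Apply Lemmas~\ref{lvis} and~\ref{llow} to the gates $N_\mu(\delta_\mu(\eps)/2)$. For $T$ in a bounded interval the claim follows from continuous dependence on the initial state. For larger $T$, an optimal process $w$ for $V(T,b)$ visits one of finitely many gates at a time $s\le L$ with $s+\tau\le T$. Starting from $b'$, use the same control until time $s$, take an $\eps$-link to $x(s+\tau)$, and then follow $w$. For small $\delta'$ this is possible, and \eqref{mod} gives $V(T,b')\le V(T,b)+3\eps+\varpi(\eps)$.

For the second claim use the neighbourhoods and arcs of Lemma~\ref{lnorm} in place of the gates and links. Each error is then $O(\dist(b,b'))$. \bo

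The last lemma converts a frequency into an inequality that holds along every arc. Let $\omega\in\Lambda_\mu$, and choose $\eps_0>0$ such that $|e^{i\omega t}-1|\le1/8$ on $R_\mu(\eps_0)$. Choose a smooth $g_0\ge0$ that vanishes on $B(z,\eps_0/2)$ and exceeds $C_0+|j|+\eps_0$ outside $B(z,\eps_0)$. Let $b\in K\cap B(z',\eps_0)$. If $j+V_{g_0}(T,b)<\eps_0$, then by Lemma~\ref{llow} an optimal arc ends in $B(z,\eps_0)$ and is an $\eps_0$-return. So for such $b$
\begin{equation}\label{star}
j+V_{g_0}(T,b)<\eps_0\quad\Longrightarrow\quad|e^{i\omega(T+\tau)}-1|\le1/8 .
\end{equation}

\begin{lemma}\label{lchi}
For $\omega\in\Lambda_\mu$ there are $\rho>0$ and bounded Borel functions $\varphi:K\to\R$ and $\chi:K\to\mathbb{C}$ such that
\begin{equation}\label{ineq}
|\chi(y')-e^{i\omega t}\chi(y)|\le c+\varphi(y')-\varphi(y)
\end{equation}
for every arc from $y$ to $y'$ of duration $t$ and cost $c$. For $\mu$-almost every $w$ and all $t\ge0$,
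\begin{equation}\label{eig}
J(w,t)=\varphi(x(0))-\varphi(x(t)),\qquad\chi(x(t))=e^{i\omega t}\chi(x(0)),\qquad|\chi(x(0))|\ge\rho .
\end{equation}
If $K$ is invariant, then $\varphi$ and $\chi$ are continuous and $|\chi|\ge\rho$ on $A_\mu$. If in addition every regime has a normal process in its support, they are Lipschitz.
\end{lemma}
\pf Put $\kappa=\eps_0/5$ and $\rho=\kappa/4$, and define
\[
P(s,y)=\inf_{T\ge0}\big[V_{g_0}(T,y)+\kappa\cos(s-\omega T)\big],
\]
\[
\varphi(y)=\frac1{2\pi}\int_0^{2\pi}P(s,y)\,ds,\qquad\chi(y)=\frac1{2\pi}\int_0^{2\pi}P(s,y)e^{-is}\,ds .
\]
The function $P$ is bounded below by Lemma~\ref{llow}, and above by the choice $T=0$. It is Borel, since $V_{g_0}$ is lower semicontinuous in $y$ and rational $T$ suffice. Only those $T$ for which $V_{g_0}(T,y)$ is below a fixed constant matter in the infimum. So Lemma~\ref{lequi} gives the continuity and Lipschitz claims.

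By \eqref{dp}, the function $s\mapsto c+P(s-\omega t,y')-P(s,y)$ is nonnegative. The modulus of its first Fourier coefficient is therefore at most its mean. This is \eqref{ineq}.

We show next that $|\chi|\ge\rho$ on every $(\eps_0/2)$-return. Let such a return reach $y$ after time $t_0$ at cost $c_0$. Put $F(T)=j+c_0+V_{g_0}(T,y)$. Following the return to its end shows that $\inf F<\eps_0/2$. Since $2\kappa<\eps_0/2$, the infimum that defines $P(s,y)$ can be restricted to the $T$ with $F(T)<\eps_0$. For these $T$, \eqref{dp} and \eqref{star} give $|e^{i\omega(T+t_0+\tau)}-1|\le1/8$. Hence
\[
\big|P(s,y)+j+c_0-\inf F-\kappa\cos(s+\omega t_0+\omega\tau)\big|\le\kappa/8\qquad\text{for all }s,
\]
and so $|\chi(y)|\ge\kappa/2-\kappa/8\ge\rho$. When $\chi$ is continuous, this bound extends to $A_\mu$.

Finally, $J(w,t)+\varphi(x(t))-\varphi(x(0))$ is nonnegative and nondecreasing in $t$, and its $\mu$-integral is zero. This gives the first equality in \eqref{eig}, and \eqref{ineq} gives the second. By ergodicity, $|\chi(x(0))|$ is almost surely constant. By Lemma~\ref{lE} and recurrence, $x(\tau)$ starts an $(\eps_0/2)$-return with positive probability. So this constant is at least $\rho$. \bo

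\begin{remark}\label{rind}
The group $\Lambda_\mu$ does not depend on the chosen process or on $\tau$. Indeed, construct $\varphi,\chi$ from one choice, and consider the gates and returns of another. Take $w\in N_\mu(\delta(\eps))$ satisfying \eqref{eig}. An $\eps$-link, a $\delta(\eps)$-return of length $t$, and another $\eps$-link lead from $x(0)$ to $x(\tau)$ in time $\tau+t+O(\eps)$, at cost at most $J(w,\tau)+4\eps$. Then \eqref{ineq} gives $|e^{i\omega t}-1|=O(\eps)$.
\end{remark}

\section{Proofs of the theorems}\label{s5}

Subsections \ref{ss1}--\ref{ss4} prove Theorem~\ref{t1}. Let $Z=\bigcap_\mu Z_\mu$. By Lemma~\ref{lbohr} and duality, $Z$ and $\Lambda$ are the annihilators of each other.

\subsection{Prolonging an optimal process}\label{ss1}

We claim that for all $C$ and $\eps'>0$ there are an open set $O\supset Z$ and a number $L$ such that
\begin{equation}\label{key}
V(T+t,b)\le V(T,b)+\eps'\qquad\text{if }\ T,t\ge L,\ \ t\in O,\ \ V(T,b)\le C .
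\end{equation}
Choose $\eps$ with $8\eps+\varpi(4\eps)\le\eps'$. Lemma~\ref{lvis} selects finitely many of the gates $N_\mu(\delta_\mu(\eps))$. For each selected regime apply Lemma~\ref{lbohr} with $\delta_\mu(\eps)$ in place of $\eps$, and let $O$ be the intersection of the resulting open sets.

Let $L$ be large and let $w$ be optimal for $V(T,b)$. By Lemma~\ref{llow}, $w$ visits a selected gate at a time $s$ with $s+\tau\le T$. The number $t$ is the sum of the lengths of three $\delta(\eps)$-returns of the corresponding regime. Replace the part of $w$ on $[s,s+\tau]$ by these three returns, joined to $x(s)$, to one another and to $x(s+\tau)$ by four $\eps$-links. The duration of the new part is within $4\eps$ of $\tau+t$. Its cost is at most
\[
4(j+\eps)+3(\eps-j)\le J(\sigma^sw,\tau)+8\eps .
\]
The terminal state has not changed, so \eqref{mod} gives \eqref{key}.

\subsection{The almost periodic limit}\label{ss2}

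Let $Y\subset K$ and $F(T)=\inf_{y\in Y}V(T,y)$, and suppose that $\liminf_{T\to\infty}F(T)<\infty$. The function $F$ is bounded below and inherits \eqref{mod} and \eqref{key}. Since $O\cap[0,\infty)$ has bounded gaps, $F$ is bounded above as well. Hence for each $\eps'>0$ there are $O\supset Z$ and $L$ such that $F(T+t)\le F(T)+\eps'$ whenever $T,t\ge L$ and $t\in O$.

For $\gamma\in\G$ put
\[
W^+(\gamma)=\inf_{O'}\ \limsup_{T\to\infty,\ T\in O'}F(T),\qquad W^-(\gamma)=\sup_{O'}\ \liminf_{T\to\infty,\ T\in O'}F(T),
\]
where $O'$ runs over the neighbourhoods of $\gamma$. Clearly $W^-\le W^+$. If $\gamma-\gamma'\in O$, choose neighbourhoods $O'$ of $\gamma$ and $O''$ of $\gamma'$ with $O'-O''\subset O$. Then $W^+(\gamma)\le F(T)+\eps'$ for each $T\ge L$ in $O''$. Thus
\[
W^+(\gamma)\le W^-(\gamma')+\eps'\qquad\text{if }\gamma-\gamma'\in O .
\]
Taking $\gamma=\gamma'$ shows that $W^+=W^-$; call this function $W$. The same inequality shows that $W$ is continuous and invariant under $Z$. So it is almost periodic, with frequencies in $\Lambda$.

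Moreover, $F(T)-W(T)\to0$. Otherwise the difference would stay away from zero along some $T_n\to\infty$. At a cluster point $\gamma$ of $(T_n)$ in $\G$, this would contradict the continuity of $W$ and the equality $W^\pm(\gamma)=W(\gamma)$.

Define $D=\{b\mid\liminf_{T\to\infty}V(T,b)<\infty\}$. This set does not depend on $g$, because $g$ is bounded on $K$. The case $Y=\{b\}$ gives (i) and one inclusion in (iii). From any point of $K$ near $z_\mu$, a link leads to $x(\tau)$ for some $w$ in the set $E$ of Lemma~\ref{lE}. By part (a) of that lemma such a point belongs to $D$. Together with \eqref{dp}, this proves Remark~\ref{rD} and shows that $D\ne\emptyset$.

\subsection{Uniformity}

Consider the states $b$ with $\sup_TV(T,b)\le C$. Fix $\eps$, and take the finitely many gates $N_i$ of Subsection~\ref{ss1}, with their data $z_i',\tau_i,j_i$ and radii $\delta_i$. For large $T$, every optimal process visits one of them during a fixed interval $[0,L]$. Put
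\[
c_i(s,b)=\inf\{J(w,s)\mid x(0)=b,\ \sigma^sw\in N_i\},\qquad F_i(T)=\inf_{y\in K\cap B(z_i',\delta_i)}V(T,y).
\]
Then, for large $T$ and all such $b$,
\[
\Big|V(T,b)-\inf_{i,\ s\le L}\big[c_i(s,b)+j_i+F_i(T-s-\tau_i)\big]\Big|\le\eps+\varpi(\eps).
\]
Indeed, the lower bound for $V$ comes from the visit of an optimal process, and the upper bound from an $\eps$-link leading from $x(s)$ to $y$.

By Lemma~\ref{lE}(a), Subsection~\ref{ss2} applies to each $F_i$. Replace these finitely many functions by their almost periodic limits. The infimum becomes a function $\Psi(T,b)$ that is almost periodic in $T$, being the infimum of a uniformly equicontinuous family on $\G$. We get $|V-\Psi|\le2\eps+\varpi(\eps)$ for $T\ge L'$, where $L'$ does not depend on $b$. The almost periodic function $W_g(\cdot,b)-\Psi(\cdot,b)$ obeys the same bound asymptotically, hence everywhere. So $|V-W_g|\le4\eps+2\varpi(\eps)$ for $T\ge L'$.

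If $K$ is invariant, Lemma~\ref{lequi} shows that $\sup_TV(T,\cdot)$ is bounded near each point of $D$. This proves (ii).

\subsection{Every frequency occurs}\label{ss4}

Let $\omega\in\Lambda_\mu$, and take $\eps_0$ and $g_0$ as in \eqref{star}. Take $E$ from Lemma~\ref{lE} for $\eps_0/2$, and choose $w\in E$ that visits $E$ at arbitrarily late times. For $b=x(\tau)$ we have $j+V_{g_0}(T,b)<\eps_0/2$ for arbitrarily large $T$. So $b\in D$, and the open set
\[
O=\{\gamma\in\G\mid j+W_{g_0}(\gamma,b)<\eps_0\}
\]
is nonempty. By \eqref{asym} and \eqref{star}, and because large reals are dense in $\G$, we have $|e^{i\omega(\gamma+\tau)}-1|\le1/8$ on $O$.

Let $Z'$ be the annihilator of the frequencies of $W_{g_0}(\cdot,b)$. Then $O+Z'=O$, so $|e^{i\omega\gamma}-1|\le1/4$ on $Z'$. A subgroup of the circle that lies this close to $1$ is trivial. Hence $\omega$ annihilates $Z'$, and so it belongs to the group generated by the frequencies of $W_{g_0}(\cdot,b)$. This proves (iii). The last claim of Theorem~\ref{t1} follows, since an almost periodic function with a limit at infinity is constant. \bo

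\subsection{Locked rotation: proof of Theorem~\ref{t2}}\label{ss5}

Suppose that \eqref{lock} holds for $|s|\le\kappa$. Consider a closed arc in $Q$ of duration $t'$ and cost $c$, along which $\theta$ makes $k\in\Z$ turns. Testing $\bar H_\theta(\pm\kappa)$ with its periodic extension gives
\begin{equation}\label{loop}
\kappa\,|2\pi k-\omega t'|\le c .
\end{equation}
Close a $\delta(\eps)$-return of length $t$ by an $\eps$-link. The closed arc has $c\le2\eps$ and $|t'-t|\le\eps$. Followed by the same return once more, it forms a $3\eps$-return, so it lies in $Q$ for small $\eps$. Now \eqref{loop} gives $|e^{i\omega t}-1|=O(\eps)$, and thus $\omega\in\Lambda_\mu$.

Conversely, let $\omega\in\Lambda_\mu$, and take $\varphi,\chi,\rho$ from Lemma~\ref{lchi}. Then $\theta=\arg\chi$ is an angle on $Q=\{|\chi|\ge\rho/2\}$. Let a process stay in $Q$. By \eqref{ineq}, the curve $e^{-i\omega t}\chi(x(t))$, $0\le t\le1$, has length at most $J(w,1)+\varphi(x(1))-\varphi(x(0))$. It avoids the open disc of radius $\rho/2$, and its argument changes by $\Delta\theta-\omega$. Integrating against an invariant measure $\nu$ on such processes, we get
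\[
\frac\rho2\,\Big|\int\Delta\theta\,d\nu-\omega\Big|\le\int J(w,1)\,d\nu .
\]
For $\nu=\mu$ both sides vanish. Therefore $\bar H_\theta(s)=\omega s$ for $|s|\le\rho/2$.

Finally, assume normality, and let $\omega_1,\dots,\omega_k\in\Lambda_\mu$ be rationally independent, with functions $\chi_1,\dots,\chi_k$. The map $(\arg\chi_1,\dots,\arg\chi_k)$ from $A_\mu$ to the $k$-torus is Lipschitz. Its image is compact, and dense by \eqref{eig} and Kronecker's theorem, so the map is onto. Lipschitz maps do not increase Hausdorff dimension. Hence $k\le m$. \bo

\subsection{The Hamiltonian: proof of Theorem~\ref{t3}}

Let $\omega\in\Lambda_\mu$, possibly zero, and apply Lemma~\ref{lchi}. Let $h=0$ or $|h|<\rho|\omega|$. Fix $S>0$ and a process $w$ that satisfies \eqref{eig}. By \eqref{ineq}, an arc from $x(0)$ to $x(S)$ of duration $S'$ and cost $c$ obeys
\[
c-J(w,S)\ge\rho\,|e^{i\omega S'}-e^{i\omega S}| .
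\]
For $S'$ near $S$ the right-hand side is at least $|h|\,|S'-S|$. So $w|_{[0,S]}$ minimizes $\int(f_0+h)\,dt$ among the arcs with the same ends and duration near $S$.

Since $w^*$ lies in the support of $\mu$, such processes $w$ can be chosen to converge to $w^*$. The state constraint is then eventually inactive along them on $[0,S]$. By (P3) and (P2), $w^*$ has a multiplier on $[0,S]$ with $H=\lambda h$ and $\lambda+|\psi(0)|=1$. Letting $S\to\infty$ gives such a multiplier on $[0,\infty)$. Normality excludes $\lambda=0$, so $h\in\HH(w^*)$. \bo

\subsection{Cycles: proof of Theorem~\ref{t4}}

By \eqref{nondeg}, the only regime $\mu$ is the uniform measure on the shifts of $w^*$. Lemma~\ref{lnorm} gives (C). If \eqref{mich} holds, the values converge by Theorems~\ref{t3} and~\ref{t1}. Large multiples of $p$ belong to every $R_\mu(\eps)$, so in any case $\Lambda\subset(2\pi/p)\Z$. It remains to show that $2\pi/p\in\Lambda$ when $\HH(w^*)$ contains numbers of both signs.

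Let $h\in\HH(w^*)$. The values $\psi(0)$ of the multipliers with $\lambda=1$ and $H=h$ form a closed convex set. It is bounded, since otherwise a normalized limit would have $\lambda=0$ and $H=0$. The affine map $\psi(0)\mapsto\psi(p)$ sends this set into itself. A fixed point gives a smooth $p$-periodic multiplier $\psi$.

On a closed tubular neighbourhood $Q$ of the cycle, let $\vartheta(x)\in\R/p\Z$ be the parameter of the nearest point. Define the multivalued function
\[
\Sigma(x)=\int_0^{\vartheta(x)}\psi\,\dot x^*\,dt+\psi(\vartheta(x))\big(x-x^*(\vartheta(x))\big).
\]
Then $\nabla\Sigma(x^*(t))=\psi(t)$. The increment of $\Sigma$ over one turn is $\int_0^p(h+f_0)\,dt=hp$, so $\Sigma-h\vartheta$ is single-valued.

Put $G=f_0+h-\nabla\Sigma\,f$. By \eqref{max}, $G(x^*(t),u)\ge0$ for all $u\in U$. By \eqref{adj} and the identity $\nabla^2\Sigma(x^*)\dot x^*=\dot\psi$, the derivative $\partial G/\partial x$ vanishes on $\Pi$. Given $(x,u)$, let $(x_0,u_0)$ be a nearest point of $\Pi$ and expand $G(\cdot,u)$ about $x_0$. The constant term is nonnegative and the gradient is $O(|u-u_0|)$. Hence $G\ge-M\dist^2(\cdot,\Pi)$ on $Q\times U$ for some $M$.

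Integrate this along a closed arc in $Q$ with duration $t'$, cost $c$ and $k$ turns. Applying \eqref{nondeg} to its periodic extension, we get
\[
c+ht'-hkp\ge-(M/q)\,c .
\]
Using one positive and one negative $h$, we obtain \eqref{loop} with $\omega=2\pi/p$ and some $\kappa>0$.

Now close a $\delta(\eps)$-return by an $\eps$-link. By \eqref{nondeg}, the integral of the squared distance to the cycle along this closed arc is at most $2\eps/q$. The arc has bounded speed and passes within $\eps$ of the cycle, so it lies in $Q$ for small $\eps$. As in Subsection~\ref{ss5}, \eqref{loop} yields $2\pi/p\in\Lambda_\mu$. \bo

\end{document}
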